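\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1: }}
\newcommand{\rem}[1]{\medskip\noindent\textit{Remark #1:} }

\begin{document}
\title{\bf Quantile Regression Imputation Without a Conditional Density: Automatic Balance and Efficient GMM Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semiparametric quantile regression imputation fills in missing responses with draws from a penalized B-spline quantile process. Its theory assumes a conditional density and smooth conditional quantiles. We ask what the method estimates when both assumptions are removed. For a bounded response and one covariate, we prove a deterministic inequality: the residuals from the fit integrated over all quantile levels are nearly orthogonal to every Lipschitz function of the covariate. Consequently, if the response probability is smooth and the penalty is chosen by a simple rule, the generalized method of moments estimator is semiparametrically efficient for every conditional distribution of the response, provided that the estimating function is affine in the response. The distribution may be discrete or singular, and it may depend on the covariate in any measurable way. The restriction is sharp: for every twice continuously differentiable function that is not affine, the imputed estimator of its mean fails to be root-$n$ consistent under a two-point distribution.
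\end{abstract}

\noindent{\it Key Words}: covariate balance, imputation, penalized splines, quantile crossing, semiparametric efficiency.

\section{Introduction}
An imputation method is usually justified by a model for the response, and is then applied to variables that do not follow the model. Incomes have an atom at zero, hours of work are heaped at round numbers, and many survey items are counts or indicators. It is therefore useful to know which conclusions survive when nothing is assumed about the conditional distribution of the response.

Chen and Yu (2014, 2016) introduced semiparametric quantile regression imputation (SQRI). They fit conditional quantiles $\hat q_\tau(x)$ by B-splines with a quadratic difference penalty, impute $\hat q_\tau(x_i)$ at uniformly drawn levels $\tau$, and estimate parameters by the generalized method of moments (GMM). Berg and Yu (2019) extended the method to complex surveys. The analysis linearizes $\hat q_\tau$ at each level, following Yoshida (2013), and so needs smooth quantile curves and a conditional density. The sharper theory of series quantile processes in Chao, Volgushev and Cheng (2017), Belloni et al (2019) and Cattaneo, Feng and Shigida (2024) also relies on a density, and keeps $\tau$ away from 0 and 1. For a binary response the quantile curves are step functions, and the Hessian in these linearizations does not exist.

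Least squares imputation is known to have a second line of defence. Its residuals are orthogonal to the regressors, so it is protected against a poor outcome model whenever the inverse response probability is close to their span. See Imbens, Newey and Ridder (2005), Robins et al (2007) and the recent account of Han and Ding (2026), and see Lin and Han (2025) for linear smoothers. That argument uses linearity in the response. The first-order conditions of quantile regression involve only the signs of the residuals, so they suggest no such protection for a mean.

This paper shows that the protection appears once the fits are integrated over $\tau$. We address three questions. (1) Do the integrated fits balance smooth functions of the covariate? They do, for every vector of responses, up to an error no larger than the order of the bandwidth of the penalized spline (Theorem 1). (2) Does this give valid inference without a model for the response? For estimating functions affine in the response, it gives root-$n$ consistency of weighted means uniformly over all conditional distributions on $[0,1]$, and efficiency at each such distribution (Theorems 2 and 3). (3) Do other moments share this property? They do not (Theorem 4).

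Our work differs from earlier work in assumptions and in technique. (i) To our knowledge, these are the first root-$n$ results for imputation from a nonparametric quantile regression process that use neither a density nor continuity of the quantiles. They concern SQRI itself, with no trimming, rearrangement, sample splitting or weighting. In exchange we require a smooth response probability, and many more knots than Chen and Yu use. As in their theory, the covariate is univariate. (ii) We never linearize the fit. The main tool is a bound on how much the fitted curves can cross. Ghoshal and Chatterjee (2026) showed that submodular penalties prevent crossing altogether, but difference penalties of order two or more are not submodular. Our proofs adapt three classical devices: the envelope theorem, the Caccioppoli energy estimate and the Calder\'on--Zygmund stopping argument.

Section 2 presents the balance inequality and the large sample theory. Section 3 treats moments that are not affine. The Appendix lists the conditions and contains all proofs.

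\section{Balance and Efficiency of SQRI}
Section 2.1 gives the deterministic results. Section 2.2 applies them to a weighted mean, and Section 2.3 to GMM.

\subsection{The balance inequality for penalized B-splines}
Let $(x_i,y_i,\delta_i)$, $i=1,\dots,n$, be i.i.d.\ copies of $(X,Y,\delta)$, with $X,Y\in[0,1]$ and $y_i$ observed when $\delta_i=1$. Responses are missing at random: $P(\delta=1|X,Y)=\pi(X)$. Write $\Pn$ for the sample average, $Q_\tau(x)$ for the conditional quantile of $Y$, and $\mu(x)=E(Y|X=x)$.

Let $B_k$, $k=-p+1,\dots,K$, be the B-splines of degree $p$ whose knots are the multiples of $1/K$, where $B_k$ has support $[(k-1)/K,(k+p)/K]$. Let $\cS$ be their span on $[0,1]$. Let $D_m$ be the $m$-th difference matrix, with $2\le m\le p$; Chen and Yu use $m=2$ and $p=3$. For $q=\sum b_kB_k$ and $u=\sum c_kB_k$, put
\[
A(q,u)=\frac{\lambda}{n}(D_mb)^T(D_mc),\qquad \|u\|_A=A(u,u)^{1/2},\qquad \lambda=nK^{2m-1}\ell^{2m}.
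\]
The last equation defines $\ell$, the usual equivalent bandwidth of a penalized spline (Li and Ruppert 2008). We assume $K\ell\ge1$ throughout.

For a finite measure $P$ on $[0,1]^2$, the \emph{fits} of $P$ are any measurable selection
\begin{equation}\label{fit}
q_\tau\in\arg\min_{q\in\cS}\Big\{\int\rho_\tau(y-q(x))\,dP+\tfrac12\|q\|_A^2\Big\},\qquad \rho_\tau(t)=t(\tau-1\{t<0\}).
\end{equation}
The \emph{integrated fit} and the \emph{roughness} are
\[
\mu_P(x)=\int_0^1q_\tau(x)\,d\tau,\qquad R=\int_0^1\|q_\tau\|_A^2\,d\tau .
\]
When $P$ puts mass $1/n$ on each respondent, (\ref{fit}) is the estimator of Chen and Yu, and we write $\hat q_\tau,\hat\mu,\hat R$. When $P$ is the law of $(X,Y)$ restricted to $\{\delta=1\}$, we write $q^\circ_\tau,\mu^\circ,R^\circ$.

Let $\nu$ be the $x$-marginal of $P$. We call $P$ \emph{regular} if $L^{-1}|I|\le\nu(I)\le L|I|$ for every interval $I\subset[0,1]$ of length $|I|\ge\ell$, where $L$ is a fixed constant. This places no restriction on the responses. Below, $\|\cdot\|_{s,I}$ is the Lebesgue $L^s$ norm on $I$, and $I$ is omitted when $I=[0,1]$. In this subsection $C$ and $\ell_0$ are positive constants that depend only on $(p,m,L)$.

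\head{Lemma 1} If $P$ is regular and $1/K\le\ell\le\ell_0$, then the following hold.

(i) For all $\tau\in(0,1)$, $\|q_\tau\|_\infty\le C$, $\|q_\tau'\|_\infty\le C/\ell$ and $\|q_\tau\|_A^2\le C\min(\tau,1-\tau)$. Also $\ell^{2m}\|q_\tau^{(m)}\|_{2,I}^2\le C(|I|+\ell)$ for every interval $I$.

(ii) $\int\{y-\mu_P(x)\}\,dP=0$.

(iii) For $\ell^m\le h<1$,
\[
\int_0^{1-h}\big(h\|q_{\tau+h}-q_\tau\|_1+\|q_{\tau+h}-q_\tau\|_A^2\big)\,d\tau\le Ch^2 .
\]

Part (ii) is an elementary property of the design average of regression quantiles, an object studied by Bassett and Koenker (1982), and we claim no novelty for it. The $L^1$ bound in (iii) would be immediate if the curves did not cross. It says that crossing lengthens the path $\tau\mapsto q_\tau$ by at most a bounded amount.

For a Lipschitz function $r$, let $\osc(r',\ell)$ be the essential supremum of $|r'(x)-r'(x')|$ over $|x-x'|\le\ell$.

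\head{Theorem 1} If $P$ is regular and $1/K\le\ell\le\ell_0$, then for every Lipschitz $r$,
\begin{equation}\label{balance}
\Big|\int r(x)\{y-\mu_P(x)\}\,dP\Big|\le C\|r'\|_\infty\big(\ell R^{1/4}+\ell^2+K^{-1}\big)+C\ell\,\osc(r',\ell).
\end{equation}
In particular, the left side is at most $C\ell\|r'\|_\infty$.

\medskip
The idea of the proof is that $q_\tau$ nearly minimizes the criterion weighted by $r$ among the neighbouring fits $q_{\tau\pm h}$. The envelope argument behind Lemma 1(ii) then applies with an error, which Lemma 1(iii) controls.

\subsection{The imputed estimator of a weighted mean}
For a Lipschitz function $w$, consider
\[
T_n=\Pn\,w(x)\{\delta y+(1-\delta)\hat\mu(x)\},\qquad
T_n^*=\Pn\,w(x)\Big[\mu(x)+\frac{\delta\{y-\mu(x)\}}{\pi(x)}\Big].
\]
The first is the SQRI estimator of $E\{w(X)Y\}$ with infinitely many imputed values. The second is the infeasible efficient estimator. With $r=w(1-\pi)/\pi$, direct calculation gives
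\begin{equation}\label{decomp}
T_n-T_n^*=\Pn\,w(1-\delta/\pi)(\hat\mu-\mu)-\Pn\,\delta\,r\,(y-\hat\mu).
\end{equation}
Theorem 1 bounds the last term. The first term is delicate because $\hat\mu$ depends on the same indicators $\delta_i$. We handle it by comparing the sample fit with the population fit at a slightly lower level. Put $\eta=(n\ell)^{-1/2}$, and let $\Omega$ be the event that the respondents' empirical measure is regular. Under condition 1, for a suitable $L$, Chernoff's bound gives $P(\Omega^c)\le C\ell^{-1}e^{-cn\ell}$.

\head{Lemma 2} Under condition 1 in the Appendix, there is a constant $C_1$ such that, with $h=C_1\eta$ and $v_\tau=\hat q_{\tau+h}-q^\circ_\tau$, for all large $n$,
\[
E\Big\{1_\Omega\int_0^{1-h}\big(\eta\|v_\tau\|_1+\|v_\tau\|_A^2\big)\,d\tau\Big\}\le C\eta^2 .
\]

Thus the whole quantile process has stochastic error of the usual order $(n\ell)^{-1/2}$ in $L^1$, whether or not a density exists. The approximation error is measured by
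\[
\omega=\int_0^1\Big[E\,\delta\{\rho_\tau(Y-q_\tau^\circ(X))-\rho_\tau(Y-Q_\tau(X))\}+\tfrac12\|q^\circ_\tau\|_A^2\Big]d\tau .
\]

\head{Theorem 2} Under condition 1, for all large $n$,
\begin{equation}\label{expansion}
E\{1_\Omega|T_n-T_n^*|\}\le C\Big[\frac1{n\ell}+\frac{\omega^{1/4}}{\sqrt n}+\frac1K+\ell\big\{(R^\circ)^{1/4}+\eta^{1/2}+\osc(r',\ell)\big\}\Big].
\end{equation}
Neither $C$ nor the threshold for $n$ depends on the conditional distribution of $Y$ given $X$. Moreover $R^\circ\le2\omega\le C$, and $\omega\to0$ for every fixed conditional distribution. In particular, if $\ell=n^{-1/2}$, then $T_n-E\{w(X)Y\}=O_p(n^{-1/2})$ uniformly over all conditional distributions on $[0,1]$.

\rem{1} In practice $\hat\mu$ is replaced by $\hat\mu_J=J^{-1}\sum_{j=1}^J\hat q_{\tau_j}$, with independent uniform $\tau_j$. Given the data, this changes $T_n$ by an average of $J$ centered i.i.d.\ variables, which are bounded on $\Omega$ by Lemma 1(i). The change is therefore $O_p(J^{-1/2})$. All missing units share the same levels, so this error does not average out over units. For this reason we require $J/n\to\infty$ below, and not only $J\to\infty$.

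\medskip
The uniformity of (\ref{expansion}) also lets us treat unbounded responses by truncation. The next result covers the mean in the three univariate simulation models of Chen and Yu (2014). Here $TV$ denotes total variation in $x$.

\head{Corollary 1} In condition 1, replace $Y\in[0,1]$ by $Ee^{c|Y|}<\infty$ for some $c>0$. Suppose that $\int_0^1TV(Q_\tau)\,d\tau<\infty$ and that $\pi'$ and $w'$ are Lipschitz. If $\ell=n^{-\alpha}$ with $2/5<\alpha<1/2$, and $K\ge n^{1/2+c}$, then $T_n-T_n^*=o_p(n^{-1/2})$.

\subsection{GMM estimation with a data-driven penalty}
Let $\theta_0$ solve $E\{g(Y,X;\theta)\}=0$, where the vector $g$ is affine in the response:
\[
g(y,x;\theta)=g_0(x;\theta)+g_1(x;\theta)\,y .
\]
Examples are the mean, the covariance with $X$, and the coefficients of linear and generalized linear working models. For a weight matrix $\bW_n$, the SQRI-GMM estimator $\hat\theta_n$ minimizes $G_n(\theta)^T\bW_nG_n(\theta)$ over $\Theta$, where
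\[
G_n(\theta)=\Pn\Big\{\delta g(y,x;\theta)+(1-\delta)\frac1J\sum_{j=1}^Jg(\hat q_{\tau_j}(x),x;\theta)\Big\}.
\]

For the bound (\ref{expansion}) to be $o(n^{-1/2})$, the product $\sqrt n\,\ell$ must diverge, but slowly relative to the unknown rate at which $R^\circ$ vanishes. The observed roughness supplies this rate. Fit once with $\lambda_0=n^{1-m}K^{2m-1}$, which corresponds to $\ell=n^{-1/2}$, and let $\hat R_0$ be the roughness. Then impute with
\begin{equation}\label{rule}
\hat\lambda=2^{\hat k}\lambda_0,\qquad \hat k=\max\Big\{0,\Big\lfloor-\tfrac14\log_2\big(\hat R_0+1/\log n\big)\Big\rfloor\Big\}.
\end{equation}
Define $\Gamma=E\{\partial g(Y,X;\theta_0)/\partial\theta^T\}$ and $V=E(\xi\xi^T)$, where
\[
\xi=g(\mu(X),X;\theta_0)+\frac{\delta}{\pi(X)}\,g_1(X;\theta_0)\{Y-\mu(X)\}.
\]

\head{Theorem 3} Assume conditions 1(a), 1(b) and 2, choose the penalty by (\ref{rule}), and let $\bW_n\to_p\bW$, a positive definite matrix. Then, whatever the conditional distribution of $Y\in[0,1]$ given $X$,

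(i) $\hat\theta_n\to_p\theta_0$;

(ii) $\sqrt n(\hat\theta_n-\theta_0)=-(\Gamma^T\bW\Gamma)^{-1}\Gamma^T\bW\,n^{-1/2}\sum_{i=1}^n\xi_i+o_p(1)$.

\medskip
When $\bW=V^{-1}$, or the parameter is exactly identified, the limiting variance is $(\Gamma^TV^{-1}\Gamma)^{-1}$. This is the semiparametric efficiency bound of Chen, Hong and Tarozzi (2008).

Variance estimation needs no density estimate. Let $\hat\pi$ be uniformly consistent for $\pi$, and let $\tilde\theta$ be the estimator with identity weight. Obtain $\hat\xi_i$ from $\xi_i$ by replacing $(\mu,\pi,\theta_0)$ with $(\hat\mu_J,\hat\pi,\tilde\theta)$. Put $\hat V=\Pn\hat\xi\hat\xi^T$ and $\hat\Gamma=\partial G_n(\tilde\theta)/\partial\theta^T$.

\head{Corollary 2} Under the conditions of Theorem 3, $\hat V\to_pV$. With $\bW_n=\hat V^{-1}$,
\[
\sqrt n\,(\hat\Gamma^T\hat V^{-1}\hat\Gamma)^{1/2}(\hat\theta_n-\theta_0)\to_dN(0,I).
\]

\section{Moments That Are Not Affine in the Response}
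SQRI was designed for general estimating functions, so one may ask whether the restriction in Section 2.3 comes only from our proof. It does not. For a real function $g$, the SQRI estimator of $E\{g(Y)\}$ is
\[
\hat\theta_g=\Pn\Big\{\delta g(y)+(1-\delta)\frac1J\sum_{j=1}^Jg(\hat q_{\tau_j}(x))\Big\}.
\]

\head{Theorem 4} Let $g\in C^2(\mathbb R)$ be not affine on $[0,1]$. There are $a_0<a_1$ in $[0,1]$ with the following property. Let $X$, $Y$ and $\delta$ be independent and uniform on $[0,1]$, $\{a_0,a_1\}$ and $\{0,1\}$. If condition 1(c) holds and $J\ge n$, then for some $c>0$,
\[
P\big\{|\hat\theta_g-Eg(Y)|\ge c\,(n\ell)^{-5/7}\big\}\to1 .
\]
Since $(n\ell)^{-5/7}\ge n^{-10/21}$, we have $\sqrt n\,|\hat\theta_g-Eg(Y)|\to_p\infty$. This divergence also holds under the rule (\ref{rule}) when $K\ge\sqrt n$.

\medskip
In this example every true quantile curve is constant. At levels close to $1/2$, however, sampling noise drives the fitted curve back and forth between $a_0$ and $a_1$, and each passage produces imputed values between the two. These values leave the mean intact but distort any moment with curvature there. Taking $g(y)=y^2$ shows that the imputed variance is not root-$n$ consistent. This does not contradict Chen and Yu, who assume a density. Theorems 3 and 4 together show that, under the rule (\ref{rule}), a function $g\in C^2(\mathbb R)$ that is affine has an efficient imputed mean for every conditional distribution, while one that is not affine on $[0,1]$ can lose the root-$n$ rate.

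\section*{Appendix}
We use the following conditions.

1. Design and smoothing: (a) $Y\in[0,1]$, and $X$ has a density on $[0,1]$ that is bounded above and away from zero. (b) Responses are missing at random, and $\pi$ is Lipschitz and bounded away from zero. (c) $\ell$ and $K$ are nonrandom, $n^{-1/2}\le\ell\le n^{-1/3}$ and $K\ell\ge1$.

2. GMM: (a) $\Theta$ is compact, and $\theta_0$ is an interior point and the unique solution of the moment equation. (b) $g_0$, $g_1$ and their derivatives in $\theta$ are continuous in $(x,\theta)$. (c) $\Gamma$ has full column rank and $V$ is nonsingular. (d) $\pi$ and $g_1(\cdot\,;\theta_0)$ have first derivatives that are H\"older continuous of some positive order. (e) $K/\sqrt n\to\infty$ and $J/n\to\infty$.

The constants $c,C>0$ may change from line to line. We write $\nu[u]=\int u\,d\nu$. A \emph{cell} is an interval between adjacent knots, and a \emph{block} is an interval that is a union of cells. Blocks in a partition are made disjoint by assigning each endpoint to one of them. We need five standard facts.

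(F1) On a cell $I$, for $0\le j\le m$, the largest $j$-th difference of the active coefficients of $u\in\cS$, in absolute value, is comparable to $K^{1/2-j}\|u^{(j)}\|_{2,I}$. This follows from the B-spline derivative formula and the equivalence of norms on polynomials (de Boor 2001). Hence $\|u\|_A$ is comparable to $\ell^m\|u^{(m)}\|_2$.

(F2) For every interval $I$ and $0\le j<m$, Taylor's formula and the same equivalence give
\[
|I|^j\|u^{(j)}\|_{\infty,I}\le C\big(|I|^{-1}\|u\|_{1,I}+|I|^{m-1/2}\|u^{(m)}\|_{2,I}\big).
\]
If $P$ is regular and $|I|\ge C\ell$, then $\|u\|_{1,I}$ may be replaced by $\int_I|u|\,d\nu$. Indeed, the modulus of a polynomial of degree below $m$ exceeds half its maximum on a subinterval of length $c|I|$.

(F3) For smooth $\varphi$ and $u=\sum c_kB_k$, put $\varphi\star u=\sum\varphi(k/K)c_kB_k$. Let $A_\varphi$ be the form $A$ in which the product of the differences starting at index $k$ has weight $\varphi(k/K)$. By (F1) and the Leibniz rule for differences,
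\begin{gather*}
\|\varphi\star u-\varphi u\|_{\infty,I}\le CK^{-1}\|\varphi'\|_\infty\|u\|_{\infty,I}\quad\text{on each block } I,\\
|A(q,\varphi\star u)-A_\varphi(q,u)|\le C\ell^{2m}\sum_{j=1}^m\|\varphi^{(j)}\|_\infty\sum_I\|q^{(m)}\|_{2,I}\|u^{(m-j)}\|_{2,I}.
\end{gather*}
The last sum is over any blocks that cover the cells within $C/K$ of the support of $\varphi$.

(F4) For an interval $I$ with $|I|\ge C\ell$, let $\psi_I=\varphi\star1$, where $0\le\varphi\le1$ is a fixed smooth bump, rescaled to be supported on the middle half of $I$ and to equal 1 on the middle third. Then $0\le\psi_I\le1$, $\psi_I$ vanishes outside $I$, $\psi_I=1$ on the middle quarter, and $\|\psi_I^{(m)}\|_\infty\le C|I|^{-m}$.

(F5) A \emph{$\tau$-score} of $q$ is a measurable function $a(x,y)\in[\tau-1,\tau]$ that equals $\tau$ when $y>q(x)$ and $\tau-1$ when $y<q(x)$. The subgradient condition for (\ref{fit}) says that $q_\tau$ has a $\tau$-score with $\int au\,dP=A(q_\tau,u)$ for all $u\in\cS$.

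We also fix a \emph{tree} of blocks. Starting from $[0,1]$, bisect all blocks as evenly as the cells allow, for as long as all resulting lengths are at least $C_0\ell$. Here $C_0$ is a large constant. The leaves have length at most $4C_0\ell$, and the tree has $O(1/\ell)$ blocks.

\subsection*{A: Proof of Lemma 1}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\noindent\textbf{(1) Part (i).} Let $\Psi(\tau)$ be the minimum in (\ref{fit}). Comparison with the constants 0 and 1 gives $0\le\Psi(\tau)\le C\min(\tau,1-\tau)$, which bounds $\|q_\tau\|_A^2$.

By the symmetry $y\mapsto1-y$ we may take $\tau\le1/2$. Put $q=q_\tau$, $M=\max(1,\|q\|_\infty)$, $\beta=1/(2m)$ and $T=\min\{1,\ell(M^{1+\beta}/\tau)^\beta\}$. Define
\[
H=\sup_{|I|=T}T^{-1}\ell^{2m}\|q^{(m)}\|_{2,I}^2,\qquad N=\sup_{|I|=T}T^{-1}\int_I|q|\,d\nu .
\]
We claim that
\begin{equation}\label{cacc}
H+\tau N\le C\tau M^{1-\beta}.
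\end{equation}
If $T=1$, this follows from $\Psi(\tau)\le C\tau$ and $\rho_\tau(y-q)\ge\tau(|q|-1)$.

Let $T<1$ and $|I|=T$. Take $0\le\varphi\le1$ equal to 1 within $C/K$ of $I$, supported within $CT$ of $I$, and with $|\varphi^{(j)}|\le CT^{-j}$. Let $I'\supset I$ be a block of length at most $CT$ that covers the cells required in (F3). The score in (F5) satisfies
\[
aq=ay-\rho_\tau(y-q)\le\tau(2-|q|),\qquad |a|\le2\tau-a .
\]
Let $\chi=\tilde\varphi\star1$ for a wider cutoff $\tilde\varphi$ of the same kind, so that $\chi\ge0$ and $\chi=1$ on $I'$. By (F5) and (F3),
\[
\int_{x\in I'}|a|\,dP\le2\tau\nu[\chi]-A(q,\chi)\le CT\{\tau+(\ell/T)^mH^{1/2}\}.
\]
For $0<\epsilon<1$ and $1\le j\le m$, applying (F2) on subintervals of length about $\epsilon T$ gives
\[
T^{-j}\|q^{(m-j)}\|_{2,I'}\le C\epsilon\|q^{(m)}\|_{2,I'}+C_\epsilon T^{1/2-m}M .
\]
Now use (F5) with $u=\varphi\star q$, and apply (F3) and the last three displays. Since $A_\varphi(q,q)\ge c\ell^{2m}\|q^{(m)}\|_{2,I}^2$, dividing by $T$ and taking suprema yields
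\[
H+\tau N\le C\tau+\frac{C\tau M}{KT}+C\epsilon H+C_\epsilon(\ell/T)^mMH^{1/2}.
\]
Here $KT\ge T/\ell\ge M^\beta$ and $(\ell/T)^{2m}M^2=\tau M^{1-\beta}$. A small fixed $\epsilon$ and Young's inequality give (\ref{cacc}).

By (\ref{cacc}), $(T/\ell)^mH^{1/2}\le CM$. Suppose $M>1$, and apply the $\nu$ version of (F2) on an interval of length $\epsilon T$ that contains a maximum point of $|q|$. Provided $\epsilon T\ge C\ell$, this gives
\[
M\le C\epsilon^{-1}M^{1-\beta}+C\epsilon^{m-1/2}M .
\]
Fixing $\epsilon$ small gives $M\le C$. If instead $\epsilon T<C\ell$, then $T<1$ when $\ell_0$ is small, and $M^\beta\le T/\ell\le C$. So $M\le C$ in all cases, and $H\le C\tau$. For any interval $I$ it follows that $\ell^{2m}\|q^{(m)}\|_{2,I}^2\le C\tau(|I|+T)\le C(|I|+\ell)$. Finally, (F2) with $|I|=\ell$ bounds $q'$.

\medskip\noindent\textbf{(2) Part (ii).} The criterion in (\ref{fit}) is affine in $\tau$. Hence $\Psi$ is concave, with supergradient $\int(y-q_\tau)\,dP$ at $\tau$. Integrating and using $\Psi(0+)=\Psi(1-)=0$ proves (ii).

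\medskip\noindent\textbf{(3) A test function for the negative part.} We show that for every $v\in\cS$ there is $u\in\cS$ with $u\ge0$ and $\{u>0\}\subset\{v<0\}$ such that
\begin{equation}\label{test}
\|u\|_1\le C\nu[u],\quad \|u\|_A\le C(\|v\|_A+\ell^m\|v\|_\infty),\quad c\|v\|_1\le\nu[v]+C\nu[u]+C\|v\|_A .
\end{equation}
For a block $W$ of the tree, put $s_W=\|v\|_{\infty,W}$ and $t_W=|W|^{m-1/2}\|v^{(m)}\|_{2,W}$. Call $W$ \emph{rough} if $s_W\le t_W$. Otherwise (F2) gives $|v'|\le Cs_W/|W|$ on $W$. In that case call $W$ \emph{positive} if $v\ge-\epsilon s_W$ on $W$, and \emph{negative} if not.

On a positive block, $v\ge s_W/2$ on a subinterval of length $c|W|$. Choosing $\epsilon$ small and then $C_0$ large, regularity gives $\int_Wv\,d\nu\ge c\|v\|_{1,W}$. On a negative block, $v<0$ on a subinterval of length $c\epsilon|W|$, which is long enough for (F4).

If the root is negative, take $u=\|v\|_\infty\psi_I$ with $I$ that subinterval; then (\ref{test}) is immediate. Otherwise descend from the root. Stop at a block if it is positive, or is a leaf, or has a negative child; in all other cases pass to both children. No negative block is ever visited, so the stopped blocks partition $[0,1]$ into positive and rough blocks. On a rough block, $\|v\|_{1,W}+\int_W|v|\,d\nu\le C|W|t_W$. Therefore
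\[
c\|v\|_1\le\nu[v]+C\sum_{W\text{ stopped, rough}}|W|t_W .
\]
By the Cauchy--Schwarz inequality, the leaves contribute at most $C\ell^m\|v^{(m)}\|_2\le C\|v\|_A$ to the sum. Each other block $W$ in the sum has a negative child, so $v<0$ on an interval $I_W\subset W$ with $|I_W|\ge c|W|$. Set $u=\sum t_W\psi_{I_W}$, summed over these blocks. Both $\|u\|_1$ and $\nu[u]$ are comparable to the corresponding sum of $|W|t_W$. Also $\|u^{(m)}\|_2^2\le C\sum t_W^2|W|^{1-2m}\le C\|v^{(m)}\|_2^2$. This proves (\ref{test}).

\medskip\noindent\textbf{(4) A comparison inequality.} Let $h\ge\ell^m$ and $\tau+h<1$. Let $\tilde q\in\cS$ satisfy $\|\tilde q\|_\infty\le C$, and let $\tilde a$ be a $\tau$-score of $\tilde q$. Put $\zeta[u]=\int\tilde au\,dP-A(\tilde q,u)$, and suppose that
\begin{equation}\label{small}
|\zeta[u]|\le h(\epsilon_0\|u\|_1+\Lambda\|u\|_A)\quad\text{for all }u\in\cS,
\end{equation}
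where $\Lambda\ge1$ and $\epsilon_0$ is a sufficiently small constant. We claim that $v=q_{\tau+h}-\tilde q$ satisfies
\begin{equation}\label{compare}
c\,(h\|v\|_1+\|v\|_A^2)\le h\nu[v]+Ch^2\Lambda^2 .
\end{equation}
Let $a$ be the score of $q_{\tau+h}$ in (F5), and put $d=(\tau+h-a)-(\tau-\tilde a)$. Each bracket lies in $[0,1]$, and equals 1 below the corresponding curve and 0 above it. Hence $d(x,y)v(x)\ge0$. Moreover,
\begin{equation}\label{diff}
\int d(x,y)u(x)\,dP+A(v,u)=h\nu[u]+\zeta[u],\qquad u\in\cS .
\end{equation}
First take $u$ from step (3). The integral in (\ref{diff}) is then nonpositive, and $\|u\|_A\le C(\|v\|_A+h)$. For small $\epsilon_0$ we get $h\nu[u]\le C(\|v\|_A^2+h^2\Lambda^2)$. So (\ref{test}) gives
\[
ch\|v\|_1\le h\nu[v]+C'(\|v\|_A^2+h^2\Lambda^2),
\]
with $c$ and $C'$ independent of $\epsilon_0$. Next take $u=v$. The integral is now nonnegative, so
\[
\tfrac12\|v\|_A^2\le h\nu[v]+\epsilon_0h\|v\|_1+\tfrac12h^2\Lambda^2 .
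\]
Add $4C'$ times this inequality to the previous one, take $\epsilon_0\le c/(8C')$, and divide by $1+4C'$. This proves (\ref{compare}).

\medskip\noindent\textbf{(5) Part (iii).} Apply (\ref{compare}) with $\tilde q=q_\tau$, $\zeta=0$ and $\Lambda=1$. Then integrate, using
$\int_0^{1-h}\nu[q_{\tau+h}-q_\tau]\,d\tau=\int_{1-h}^1\nu[q_\tau]\,d\tau-\int_0^h\nu[q_\tau]\,d\tau\le Ch$.

\subsection*{B: Proof of Theorem 1}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}
By Lemma 1(ii) and linearity, we may assume $\|r'\|_\infty=1/4$ and $r(1/2)=1/2$. Extend $r$ to $[-1,2]$ by reflecting $r'$ evenly at 0 and 1. Then $0\le r\le1$. Let $\varphi$ be the convolution of $r$ with a smooth symmetric probability density supported on $[-\ell/2,\ell/2]$. With $o_r=\osc(r',\ell)$, we have on $[-1/2,3/2]$
\[
0\le\varphi\le1,\quad|\varphi'|\le1,\quad|\varphi-r|\le C\ell o_r,\quad|\varphi^{(j)}|\le C\ell^{1-j}o_r\quad(2\le j\le m).
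\]
Since $\mu_P$ is bounded, it suffices to bound $\int_0^1D(\tau)\,d\tau$, where $D(\tau)=\int\varphi\,(y-q_\tau)\,dP$.

\medskip\noindent\textbf{(1) An approximate envelope identity.} Define
\[
\Phi(\tau,q)=\int\varphi\,\rho_\tau(y-q)\,dP+\tfrac12A_\varphi(q,q),\qquad U(\tau)=\Phi(\tau,q_\tau).
\]
Then $0\le U(\tau)\le\Psi(\tau)\le C\min(\tau,1-\tau)$. Let $v=q_\sigma-q_\tau$ for another level $\sigma$, and let $a$ be the score of $q_\tau$. Convexity, and (F5) with $u=\varphi\star v$, give
\[
\Phi(\tau,q_\sigma)-U(\tau)\ge-\int\varphi av\,dP+A_\varphi(q_\tau,v)\ge-e(\tau,\sigma),
\]
where $e(\tau,\sigma)=\nu[\,|\varphi\star v-\varphi v|\,]+|A(q_\tau,\varphi\star v)-A_\varphi(q_\tau,v)|$. Also $\Phi(\tau,q_\sigma)=U(\sigma)+(\tau-\sigma)D(\sigma)$. Using both orders of the pair $\tau,\tau+h$, we obtain
\[
hD(\tau+h)-e(\tau,\tau+h)\le U(\tau+h)-U(\tau)\le hD(\tau)+e(\tau+h,\tau).
\]
The middle term integrates over $(0,1-h)$ to $O(h^2)$, and $|D|\le C$. Hence
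\begin{equation}\label{env}
\Big|\int_0^1D\,d\tau\Big|\le Ch+\frac1h\int_0^{1-h}\{e(\tau,\tau+h)+e(\tau+h,\tau)\}\,d\tau .
\end{equation}
We take $h=\ell^2\ge\ell^m$.

\medskip\noindent\textbf{(2) The error terms.} By (F3), regularity and (F2) on blocks of length comparable to $\ell$,
\[
\nu[\,|\varphi\star v-\varphi v|\,]\le CK^{-1}(\|v\|_1+\|v\|_A).
\]
By Lemma 1(iii), this contributes at most $C/K$ to (\ref{env}).

For $1\le G\le1/\ell$, partition $[0,1]$ into blocks $I$ of length comparable to $G\ell$. By (F2),
\[
\|v^{(m-j)}\|_{2,I}\le C\big(|I|^{j-m-1/2}\|v\|_{1,I}+|I|^j\|v^{(m)}\|_{2,I}\big).
\]
Multiply by $\ell^{2m}\|q_\tau^{(m)}\|_{2,I}$ and sum. Using Lemma 1(i) for the first term and Cauchy--Schwarz for the second, the sum is at most
\[
C\ell^j\big(G^{j-m}\|v\|_1+G^j\|q_\tau\|_A\|v\|_A\big).
\]
The sum over cells is no larger than this sum over blocks, so $G$ may depend on $j$. By Lemma 1(iii), term $j$ of (F3) therefore contributes at most
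$C\|\varphi^{(j)}\|_\infty\ell^j(G^{j-m}+G^jR^{1/2})$ to (\ref{env}).

For $j\ge2$ take $G=1$. Since $R\le C$, the contribution is at most $C\ell o_r$. For $j=1$ take $G=\max\{1,\min(R^{-1/4},1/\ell)\}$. Since $m\ge2$, the contribution is at most $C\ell(R^{1/4}+\ell)$. This proves (\ref{balance}). The last assertion follows from $R\le C$, $1/K\le\ell$ and $o_r\le2\|r'\|_\infty$.

\subsection*{C: Proof of Lemma 2}
\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}

\noindent\textbf{(1) A bound for the noise.} Let $z$ be a nonrandom function of one observation with $|z|\le1$, and put $\zeta_z[f]=(\Pn-E)\{zf(x)\}$. We show that there are a random variable $\Lambda\ge1$ with $E\Lambda^2\le C$, and an event $\mathcal E$ with $P(\mathcal E^c)\le C\eta^2$, on which
\begin{equation}\label{noise}
|\zeta_z[F(u)]|\le C\eta\,(\|u\|_1+\Lambda\|u\|_A)
\end{equation}
for all $u\in\cS$ and all 1-Lipschitz $F$ with $F(0)=0$.

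For a block $W$ of the tree, let $Z_W$ be the supremum of $|\zeta_z[1_I]|$ over intervals $I\subset W$. For a VC class with envelope $\bar f$, one has $E\sup_f|\sqrt n(\Pn-E)f|^k\le C_kE(\Pn\bar f^2)^{k/2}$ (van der Vaart and Wellner 1996, Theorem 2.14.1). Since $n|W|\ge1$, this gives $EZ_W^k\le C_k(|W|/n)^{k/2}$. Call $W$ \emph{bad} if $Z_W>\eta|W|$. Markov's inequality with $k=4m+2$ gives
\[
P(W\text{ is bad})\le C(\ell/|W|)^{2m+1}.
\]
Let $\mathcal E$ be the event that the root is not bad. Descend from the root, stopping at leaves and at blocks with a bad child. Put $\Lambda^2=1+\ell^{-2m}\sum|W|^{2m+1}$, summed over the stopped blocks. The leaves contribute at most $C$ to $\Lambda^2$. Each of the $O(1/\ell)$ other blocks contributes at most $C\ell$ in expectation. So $E\Lambda^2\le C$.

On $\mathcal E$ no stopped block is bad. For each of them, integration by parts and (F2) give
\[
|\zeta_z[F(u)1_W]|\le Z_W(\|u\|_{\infty,W}+\|u'\|_{1,W})\le C\eta\big(\|u\|_{1,W}+|W|^{m+1/2}\|u^{(m)}\|_{2,W}\big).
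\]
Summing and applying Cauchy--Schwarz proves (\ref{noise}).

\medskip\noindent\textbf{(2) Comparison with the population fit.} Fix $\tau<1-h$, and let $a^\circ$ be the score of $q_\tau^\circ$ in (F5) for the population measure. Then
\[
\Pn\,\delta a^\circ u-A(q^\circ_\tau,u)=\zeta_z[u],\qquad z=\delta a^\circ .
\]
For $C_1$ large, (\ref{noise}) implies (\ref{small}) with $h=C_1\eta\ge\ell^m$. So (\ref{compare}) holds on $\Omega\cap\mathcal E$ for the respondents' measure, with $\tilde q=q^\circ_\tau$. On $\Omega\setminus\mathcal E$ the norms of $v_\tau$ are bounded by Lemma 1(i). Hence
\[
c\,E\{1_\Omega(h\|v_\tau\|_1+\|v_\tau\|_A^2)\}\le hE\{1_\Omega\Pn\,\delta v_\tau\}+Ch^2 .
\]
On $\Omega$, Lemma 1(i) and (ii) give $\int_0^{1-h}\Pn\,\delta v_\tau\,d\tau=\Pn\,\delta(y-\mu^\circ)+O(h)$. The average on the right has mean zero, by Lemma 1(ii) for the population measure. Its expected absolute value is therefore $O(n^{-1/2})=O(h)$. Integrating over $\tau$ completes the proof.

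\subsection*{D: Proofs of Theorem 2 and Corollary 1}
\renewcommand{\theequation}{D.\arabic{equation}}\setcounter{equation}{0}

\noindent\textbf{(1) Stochastic error.} Write
$\hat\mu-\mu^\circ=\int_0^{1-h}v_\tau\,d\tau+\int_0^h\hat q_\tau\,d\tau-\int_{1-h}^1q^\circ_\tau\,d\tau$.
By Lemmas 1(i) and 2, $E\{1_\Omega\|\hat\mu-\mu^\circ\|_1\}\le C\eta$ and $E\{1_\Omega\|\hat\mu-\mu^\circ\|_A^2\}\le C\eta^2$. Apply (\ref{noise}) with $F(t)=t$ and with $F(t)=|t|$. For any bounded $z$ we get
\begin{equation}\label{own}
E\{1_\Omega|\zeta_z[\hat\mu-\mu^\circ]|\}\le C\eta^2,\qquad E\{1_\Omega\Pn|\hat\mu-\mu^\circ|\}\le C\eta .
\end{equation}
Levels within $h$ of 0 or 1 contribute $O(h^2)$ to either roughness, by Lemma 1(i). So Minkowski's inequality and Lemma 2 give
\begin{equation}\label{rough}
E\{1_\Omega|\hat R^{1/2}-(R^\circ)^{1/2}|\}\le C\eta .
\end{equation}

\noindent\textbf{(2) Approximation error.} The conditional excess loss is
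\[
e_\tau(x)=\int_{Q_\tau(x)}^{q_\tau^\circ(x)}\{P(Y\le s|X=x)-\tau\}\,ds\ge0 .
\]
Hence $R^\circ\le2\omega\le C$. For $t<\tau<1-t$, the integrand has modulus at least $t$ outside $[Q_{\tau-t},Q_{\tau+t}]$. Therefore $|q^\circ_\tau-Q_\tau|\le e_\tau/t+Q_{\tau+t}-Q_{\tau-t}$. Integration gives $\|\mu^\circ-\mu\|_1\le C(t+\omega/t)$. Optimizing over $t$ and using boundedness, we obtain
\begin{equation}\label{approx}
\|\mu^\circ-\mu\|_2\le C\omega^{1/4}.
\end{equation}
For any smooth $\varphi$, comparing $q^\circ_\tau$ with $\varphi\star1$ bounds the integrand of $\omega$ by
\begin{equation}\label{compet}
C\|\varphi\star1-Q_\tau\|_1+\tfrac12\|\varphi\star1\|_A^2 .
\end{equation}
As $\ell\to0$ this tends to $C\|\varphi-Q_\tau\|_1$, which can be made arbitrarily small. Dominated convergence gives $\omega\to0$.

\medskip\noindent\textbf{(3) Theorem 2.} The function $z=w(1-\delta/\pi)$ has conditional mean zero given $X$. So the first term in (\ref{decomp}) equals $\zeta_z[\hat\mu-\mu^\circ]+\zeta_z[\mu^\circ-\mu]$. By (\ref{own}) and (\ref{approx}), its expected modulus on $\Omega$ is at most $C(\eta^2+n^{-1/2}\omega^{1/4})$. For the second term use Theorem 1, together with $\ell\le\eta^{1/2}$ and the bound $E(1_\Omega\hat R^{1/4})\le(R^\circ)^{1/4}+C\eta^{1/2}$ from (\ref{rough}). This proves (\ref{expansion}).

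\medskip\noindent\textbf{(4) Corollary 1.} Truncate $Y$ at $\pm M_n$, where $M_n=(\log n)^2$. With probability tending to one no observation changes, and $T_n^*$ changes by $o(n^{-1/2})$ in $L^1$. Map $[-M_n,M_n]$ affinely onto $[0,1]$. This turns $\lambda$ into $2M_n\lambda$, and hence $\ell$ into $\ell'=(2M_n)^{1/(2m)}\ell$.

For the transformed problem, let $\varphi$ be the quantile curve, extended by constants and mollified at scale $\ell'$. Then $\|\varphi^{(m)}\|_\infty\le C(\ell')^{-m}$ and $\int|\varphi^{(m)}|\le C(\ell')^{1-m}TV(Q_\tau)$. Both terms of (\ref{compet}) are thus at most $C\ell'\,TV(Q_\tau)$, and $\omega\le C\ell'$. Every term of (\ref{expansion}) is now $O(n^{-1/2-c'})$ for some $c'>0$. Multiplying by $2M_n$ to undo the scaling proves the corollary.

\subsection*{E: Proofs of Theorem 3 and Corollary 2}
Let $R_0^\circ$ be the population roughness at $\lambda_0$, and put $\epsilon_n=R_0^\circ+1/\log n$. Theorem 2 gives $\epsilon_n\to0$, and (\ref{rough}) gives $(\hat R_0+1/\log n)/\epsilon_n\to_p1$. With probability tending to one, $\hat k$ is therefore within one of $\lfloor-\frac14\log_2\epsilon_n\rfloor$. It suffices to treat each of these three nonrandom sequences $k$.

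For such a sequence, $2^k$ is comparable to $\epsilon_n^{-1/4}$. Hence $\sqrt n\,\ell=2^{k/(2m)}\to\infty$ and
\[
\sqrt n\,\ell\le C\epsilon_n^{-1/16}\le C(\log n)^{1/16}.
\]
In particular, condition 1(c) holds for large $n$. Adding the optimality inequalities at two penalties shows that the norm of $D_mb$ at a minimizer is nonincreasing in $\lambda$. So $R^\circ\le2^kR^\circ_0\le C\epsilon_n^{3/4}$, and $\sqrt n\,\ell\,(R^\circ)^{1/4}\le C\epsilon_n^{1/8}\to0$.

Let $w$ be a component of $g_1(\cdot\,;\theta_0)$. Both $\eta^{1/2}$ and $\osc(r',\ell)$ decay polynomially in $n$. All terms in (\ref{expansion}) are therefore $o(n^{-1/2})$. With Remark 1, this gives
\[
G_n(\theta_0)=\Pn\xi+o_p(n^{-1/2}).
\]
By (\ref{own}), (\ref{approx}) and $J\to\infty$, we have $\Pn|\hat\mu_J-\mu|\to_p0$. Since $g$ is affine in $y$, the uniform law of large numbers shows that $G_n$ and its derivative converge in probability, uniformly on $\Theta$, to $E\{g(Y,X;\theta)\}$ and its derivative. Condition 2(a) gives (i). A mean value expansion of the first-order condition for $\hat\theta_n$ gives (ii).

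For Corollary 2, the $\hat\xi_i$ are uniformly bounded with probability tending to one, and $\Pn|\hat\xi-\xi|\to_p0$. Hence $\hat V\to_pV$. Also $\hat\Gamma\to_p\Gamma$, and Slutsky's theorem applies.

\subsection*{F: Proof of Theorem 4}
\renewcommand{\theequation}{F.\arabic{equation}}\setcounter{equation}{0}
Choose $a_0<a_1$ such that $g''$ does not vanish on $[a_0,a_1]$. Subtracting the chord and changing sign if necessary gives a function $f$ with $f(a_0)=f(a_1)=0$ and $f>0$ in between.

In this model $q^\circ_\tau=a_0$ for $\tau<1/2$ and $q_\tau^\circ=a_1$ for $\tau>1/2$, so $\mu^\circ=\mu$. Also $\pi$ is constant. By (\ref{decomp}), Lemma 1(ii) and (\ref{own}), the affine part of $g$ is estimated with error $O_p(n^{-1/2})$. Given the indicators and the respondents' data, the covariates of the nonrespondents are i.i.d.\ uniform. Since $J\ge n$, it follows that
\begin{equation}\label{reduce}
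\pm\{\hat\theta_g-Eg(Y)\}=\frac12\int_0^1\!\!\int_0^1f(\hat q_\tau(x))\,dx\,d\tau+O_p(n^{-1/2}).
\end{equation}
We work on $\Omega$ from now on.

\medskip\noindent\textbf{(1) Values outside $[a_0,a_1]$ are negligible.} Let $O_\tau=\int\mathrm{dist}(\hat q_\tau(x),[a_0,a_1])\,dx$. Take $\tau\le1/2$, and put $u=\hat q_\tau-a_0$ and $\Delta=a_1-a_0$. The loss relative to the constant $a_0$ is
\[
L_\tau(y,u)=\begin{cases}\tau u_-+(1-\tau)u_+,&y=a_0,\\-\tau u+(u-\Delta)_+,&y=a_1.\end{cases}
\]
Optimality gives $\Pn\delta L_\tau\le-\frac12\|u\|_A^2$. Since $L_\tau/\tau$ is nonincreasing in $\tau$, the same inequality holds for $L_s$ with $s=\max(\tau,1/4)$. The population value of $\Pn\delta L_s$ is
\[
\frac12\int\big\{su_-+(\tfrac12-s)u_++\tfrac12(u-\Delta)_+\big\}dx\ge c\big\{O_\tau+(\tfrac12-s)\|u\|_1\big\}.
\]
Apply (\ref{noise}) with $z=\delta1\{y=a_0\}$ and with $z=\delta1\{y=a_1\}$. With probability tending to one, for all such $\tau$ at once,
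\[
O_\tau+(\tfrac12-s)\|u\|_1\le C\eta\|u\|_1+C\eta^2\Lambda^2,\qquad E\Lambda^2\le C .
\]
So $O_\tau\le C\eta^2\Lambda^2+C\eta1\{\frac12-\tau\le C\eta\}$. The case $\tau>1/2$ is symmetric, and therefore $\int_0^1O_\tau\,d\tau=O_p(\eta^2)$. The fits are bounded and $f$ is locally Lipschitz. Hence values outside $[a_0,a_1]$ contribute $O_p\{(n\ell)^{-1}\}$ to (\ref{reduce}).

\medskip\noindent\textbf{(2) Noise forces many passages.} Let $\gamma=C_2\ell(n\ell)^{1/7}$ with $C_2$ large, so that $\gamma\to0$. For an interval $I$ of length $\gamma$, put
\[
S_I=\Pn\,\delta\big(1\{y=a_1\}-\tfrac12\big)\psi_I(x).
\]
Summing by parts $m$ times moves all differences onto the coefficients of $\psi_I$. There are no boundary terms, and the coefficients of $\hat q_\tau$ are bounded. This gives
\[
|A(\hat q_\tau,\psi_I)|\le C\gamma(\ell/\gamma)^{2m}\le C\gamma(\ell/\gamma)^4\le\tfrac12(\gamma/n)^{1/2},
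\]
where the last step holds for $C_2$ large.

Let $|\tau-\frac12|\le c(n\gamma)^{-1/2}$ with $c$ small. If $\hat q_\tau<a_1$ throughout $I$, its score there is at least $\tau-1+1\{y=a_1\}$. Then (F5) with $u=\psi_I$ gives
\[
S_I\le A(\hat q_\tau,\psi_I)+C\gamma|\tau-\tfrac12|\le(\gamma/n)^{1/2}.
\]
So $S_I>(\gamma/n)^{1/2}$ forces $\hat q_\tau\ge a_1$ somewhere in $I$. In the same way, $S_I<-(\gamma/n)^{1/2}$ forces $\hat q_\tau\le a_0$ somewhere in $I$.

Take $\lfloor1/(2\gamma)\rfloor$ disjoint pairs of adjacent intervals of length $\gamma$. Given all $(x_i,\delta_i)$, the variables $S_I$ are independent and centered, with variances comparable to $\gamma/n$ and summands bounded by $1/n$. As $n\gamma\to\infty$, the Berry--Esseen theorem shows that each pair has probability at least $c$ of showing the first event on its left interval and the second on its right. With probability tending to one, at least $c/\gamma$ pairs do so.

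In each such pair, $\hat q_\tau$ passes from $a_1$ to $a_0$. Since $|\hat q_\tau'|\le C/\ell$, it lies in the middle third of $[a_0,a_1]$, where $f\ge c$, on a set of length at least $c\ell$. Values in $[a_0,a_1]$ therefore contribute at least
\[
c\,(n\gamma)^{-1/2}\,\ell/\gamma=c'(n\ell)^{-5/7}
\]
to (\ref{reduce}). This dominates both $(n\ell)^{-1}$ and $n^{-1/2}$, which proves the bound. Under the rule (\ref{rule}), apply it to the three nonrandom sequences in Appendix E.

\section*{References}
\begin{list}{}{\leftmargin0.5cm\itemindent-0.5cm\itemsep0pt}
\item Bassett, G. and Koenker, R. (1982). An empirical quantile function for linear models with iid errors. {\it J. Amer. Statist. Assoc.} 77, 407--415.
\item Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. {\it J. Econometrics} 213, 4--29.
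\item Berg, E. and Yu, C. (2019). Semiparametric quantile regression imputation for a complex survey with application to the Conservation Effects Assessment Project. {\it Survey Methodology} 45(2).
\item Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.
\item Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression. {\it Electron. J. Statist.} 11, 3272--3331.
\item Chen, S. and Yu, C. (2014). Generalized method of moments estimator based on semiparametric quantile regression imputation. arXiv:1404.3239.
\item Chen, S. and Yu, C. (2016). Parameter estimation through semiparametric quantile regression imputation. {\it Electron. J. Statist.} 10, 3621--3647.
\item Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. {\it Ann. Statist.} 36, 808--843.
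\item de Boor, C. (2001). {\it A Practical Guide to Splines}. Springer.
\item Ghoshal, D. and Chatterjee, S. (2026). An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.
\item Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
\item Imbens, G., Newey, W. and Ridder, G. (2005). Mean-square-error calculations for average treatment effects. Working paper.
\item Li, Y. and Ruppert, D. (2008). On the asymptotics of penalized splines. {\it Biometrika} 95, 415--436.
\item Lin, Z. and Han, F. (2025). On regression-adjusted imputation estimators of average treatment effects. {\it J. Econometrics}.
\item Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: performance of double-robust estimators when ``inverse probability'' weights are highly variable. {\it Statist. Sci.} 22, 544--559.
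\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Yoshida, T. (2013). Asymptotics for penalized spline estimators in quantile regression. arXiv:1209.1156.
\end{list}
\end{document}
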